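\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ft}{f_{\mathrm{top}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{The density of g-convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

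\begin{abstract}
A function is g-convex if it is convex along the geodesics of a connection. Wang and Ye showed that few functions can be made g-convex, and estimated their density in four special families of polynomials. We treat the space of all polynomials of degree at most $d\ge 2$ in $n$ variables and prove three results: \emph{(1)} A generic polynomial is g-convex for some connection if and only if it is g-convex for a complete Riemannian metric, if and only if all its critical points are local minimizers. \emph{(2)} The density of g-convex polynomials in the cube of coefficients tends to zero whenever $n+d\to\infty$. It is $O(n^{-1/2})$ uniformly in $d$. \emph{(3)} The density is $\exp(-\Theta((\log d)^n))$ for fixed $n$, and $\exp(-\frac{n^d\log n}{2\,d!}+O(n^d))$ for fixed even $d$.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
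Convexity depends on which curves are regarded as straight. A non-convex function on $\R^n$ may be convex along the geodesics of a well chosen Riemannian metric, and then the methods of convex optimization apply to it \cite{Udr,Vis}. For instance, Boumal, Criscitiello and Rebjock \cite{BCR} recently found such a metric for every smooth function on $\R^n$ satisfying a global Polyak--{\L}ojasiewicz inequality. Since metrics and connections form infinite dimensional families, one might hope that a suitable one often exists. This leads to the following question.

\begin{problem}\label{prob}
Which polynomials of degree at most $d$ in $n$ variables are g-convex with respect to some Riemannian metric or connection, and what proportion of all polynomials do they form?
\end{problem}

The closest earlier work is that of Wang and Ye \cite{WY}. Their sparseness theorem \cite[Theorem~3.7]{WY} says that g-convex functions on a compact manifold are nowhere dense, and that a generic polynomial which is g-convex for a geodesically complete connection has at most one critical point. They also estimate densities within the families of univariate polynomials, quadratics, monomials and additively separable polynomials. In the univariate case their bound is $O(1/\log d)$. These results do not bound the proportion in Problem~\ref{prob} when $n\ge2$ and $d\ge3$.

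\subsection*{Main results}
We first answer the qualitative part of Problem~\ref{prob} outside an explicit null set (cf.~Theorem~\ref{thm:generic}). This removes the completeness hypothesis from the theorem of Wang and Ye and turns it into an equivalence. Their compactness hypothesis can be removed as well (cf.~Proposition~\ref{prop:nowhere}).

Most of the paper concerns the quantitative part. Among the polynomials of degree at most $d\ge 2$ with coefficients in $[-1,1]$, let $\rho_{n,d}$ be the proportion that are g-convex with respect to some connection. We prove (cf.~Theorems~\ref{thm:degree}, \ref{thm:uniform} and \ref{thm:even}) that
\begin{align}
e^{-C_n(\log d)^n}\le \rho_{n,d}&\le e^{-c_n(\log d)^n} &&\text{for every $n$ and all $d\ge d_0(n)$},\label{eq:main1}\\
\rho_{n,d}&\le Cn^{-1/2} &&\text{for all $n$ and $d$, with $C$ absolute},\label{eq:main2}\\
\log\rho_{n,d}&=-\frac{n^d\log n}{2\,d!}+O_d(n^d) &&\text{for even $d$}.\label{eq:main3}
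\end{align}
Hence \emph{the density of g-convex polynomials tends to zero however $n+d$ tends to infinity}. For even $d$, the density of ordinary convex polynomials also satisfies \eqref{eq:main1} and \eqref{eq:main3}. So the freedom to change the geometry does not alter the order of the exponent. We do not claim that \eqref{eq:main2} is sharp. The true rate for fixed odd $d$ remains open.

For $n=1$ and odd $d$, $\rho_{1,d}$ is the probability that $f'$ has no real zero. Such probabilities were studied by Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} and by Dembo and Mukherjee \cite{DM}, and the theorem of Ghosal and Mukherjee \cite{GM} identifies the exponent in this case. The interest of \eqref{eq:main1} therefore lies in $n\ge2$, where g-convexity is no longer a sign condition on one function. We borrow from these papers the grouping of coefficients into geometric blocks, and from Nazarov and Sodin \cite{NS} the use of barriers.

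The difficulty in \eqref{eq:main2} is to show that a polynomial of odd degree usually has a real critical point. We use the second moment method, which Subag \cite{Sub} applied to the critical points of rotation invariant Gaussian polynomials. Our measure is neither Gaussian nor invariant, so we count approximate critical points and rely on Ball's work on sections of the cube \cite{Ball}. Finally, \eqref{eq:main3} combines Theorem~\ref{thm:generic} with a version for the cube of Blekherman's volume estimates for nonnegative and convex forms \cite{Ble06,Ble09}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\subsection{Notations}
We write $\N=\{0,1,\dots\}$ and use the usual multi-index notation. The symbols $\grad$ and $\Hess$ denote the Euclidean gradient and Hessian. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The homogeneous part of degree $d$ of $f\in\R[x_1,\dots,x_n]_{\le d}$ is $\ft$. We always assume $d\ge2$. A \emph{random polynomial} is
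\[
f(x)=\sum_{|\alpha|\le d}a_\alpha x^\alpha,\qquad a_\alpha\text{ independent and uniform on }[-1,1].
\]
The letters $c,C$ denote positive constants that may change from line to line. Their dependence on $n$ and $d$ is specified in each section.

\subsection{G-convex functions}
A smooth function $f$ on a manifold $\mathcal M$ without boundary is \emph{g-convex} with respect to a smooth torsion-free connection if $f\circ\gamma$ is convex for every geodesic $\gamma$. For a Riemannian metric one uses the Levi-Civita connection. As in \cite{WY}, $A(\mathcal M)$ is the set of functions that are g-convex for at least one connection, and $A_{n,d}\coloneqq A(\R^n)\cap\R[x_1,\dots,x_n]_{\le d}$. We set
\[
\rho_{n,d}\coloneqq\PP(f\in A_{n,d}),\qquad \rho^{\mathsf e}_{n,d}\coloneqq\PP(f\text{ is convex})\le\rho_{n,d}.
\]
By Theorem~\ref{thm:generic} below, $A_{n,d}$ differs from a semialgebraic set by a null set, so it is measurable. It is a cone, so every cube of coefficients centered at the origin gives the same density.

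\subsection{Probability and convex geometry}
Besides the Chernoff and Hoeffding bounds, we use the following facts.
\begin{enumerate}[(F1)]
\item Let $B\subseteq\R^k$ be finite and let $b_\alpha$, $\alpha\in B$, be independent and centered with $|b_\alpha|\le b$. Then $\E\sup_H|\sum_{\alpha\in B\cap H}b_\alpha|\le Cb\sqrt{k|B|}$, where $H$ ranges over half-spaces and $C$ is absolute. After symmetrization and contraction, this is Dudley's bound for a class of VC dimension $k+1$ \cite[Sections~6.4, 6.7 and 8.3]{Ver}.
\item If $Z$ is a function of $k$ independent variables and changing one of them changes $Z$ by at most $2b$, then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2b^2k/2}$ \cite[Section~6.1]{BLM}.
\item A section of $[-\frac12,\frac12]^N$ by an affine subspace of codimension $k$ has volume at most $2^{k/2}$ \cite{Ball}.
\item If unit vectors $u_i\in\R^k$ and numbers $c_i>0$ satisfy $\sum_i c_iu_iu_i^\tp=I$, then for integrable $g_i\ge0$ we have $\int_{\R^k}\prod_i g_i(\theta\cdot u_i)^{c_i}\,d\theta\le\prod_i(\int_\R g_i)^{c_i}$. This is Ball's form of the Brascamp--Lieb inequality \cite{Ball}.
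\item A convex body $L\subseteq\R^k$ with barycenter $0$ satisfies $\Vol(L\cap-L)\ge2^{-k}\Vol(L)$ \cite{MP}.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Criteria for g-convexity of generic polynomials}
In this section we reduce Problem~\ref{prob} to a question about critical points. We start from a standard observation.

\begin{lemma}\label{lem:min}
Every critical point of $f\in A(\mathcal M)$ is a local minimizer. Hence $f$ is constant near each local maximizer, and a non-constant polynomial in $A_{n,d}$ has no local maximizer.
\end{lemma}
\begin{proof}
Along a geodesic issuing from a critical point $p$, the function $f$ is convex with initial derivative zero, so it is at least $f(p)$. These geodesics cover a neighborhood of $p$.
\end{proof}

\begin{proposition}[Sparseness on any manifold]\label{prop:nowhere}
If $\dim\mathcal M\ge1$, then $A(\mathcal M)$ is nowhere dense in $\mathcal C^\infty(\mathcal M)$ for the compact-open $\mathcal C^k$ topology, $0\le k\le\infty$.
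\end{proposition}
\begin{proof}
Let $O$ be the open set of all $f$ such that $\max_Bf>\max_{\partial B}f$ for some closed coordinate ball $B$. If $f\in O\cap A(\mathcal M)$, then by Lemma~\ref{lem:min} the maximizers of $f|_B$ form a nonempty proper subset of $B$ that is both open and closed. This is impossible. It remains to see that $O$ is dense. If $\mathcal M$ is compact, then $O$ contains all Morse functions. Otherwise any function can be moved into $O$ by a change outside a prescribed compact set.
\end{proof}

Let $U_{n,d}$ be the set of $f\in\R[x_1,\dots,x_n]_{\le d}$ such that $\grad\ft$ has no zero in $\R^n\setminus\{0\}$ and all real critical points of $f$ are nondegenerate. The first condition holds when the discriminant of $\ft$ is nonzero. By Sard's theorem, the second holds for almost every choice of the linear terms. So the complement of $U_{n,d}$ is null. The first condition gives, locally uniformly in $f$,
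\begin{equation}\label{eq:proper}
|\grad f(x)|\ge c|x|^{d-1}\quad\text{for large }|x|.
\end{equation}
It follows that $U_{n,d}$ is open.

\begin{theorem}[g-convex generic polynomials]\label{thm:generic}
For $f\in U_{n,d}$, the following are equivalent:
\begin{enumerate}[(a)]
\item $f$ is g-convex with respect to some connection.
\item $f$ is g-convex with respect to some complete Riemannian metric.
\item Every critical point of $f$ is a local minimizer.
\item Either $d$ is odd and $f$ has no critical point, or $d$ is even, $\ft$ is positive definite and $f$ has exactly one critical point.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:min}.

Assume (c). If $d$ is even, then $\grad\ft$ is an odd map, so by Borsuk's theorem it has odd Brouwer degree on balls centered at $0$. On a large ball $\grad f$ has the same degree, and so it has a zero. Thus $d$ is odd if $f$ has no critical point.

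Suppose now that $f$ has a critical point $p$. The vector field $-\grad f/(1+|\grad f|^2)$ is complete. Each of its zeros is a nondegenerate minimizer and so has an open basin of attraction. Let $W$ be the basin of $p$ and let $x\in\overline W$. The trajectory of $x$ stays in $\overline W$, where $f\ge f(p)$. Hence $\grad f\to0$ along a sequence of times tending to infinity. By \eqref{eq:proper}, the trajectory accumulates at a critical point $p'$, so $x$ lies in the basin of $p'$. That basin is open and therefore meets $W$, which forces $p'=p$. Thus $W$ is closed, and $W=\R^n$. Consequently $p$ is the only critical point and $f\ge f(p)$. It follows that $\ft\ge0$. A nontrivial zero of $\ft$ would be a zero of $\grad\ft$, so $\ft$ is positive definite and $d$ is even. This proves (d).

Assume (d). If $d$ is odd, then $\grad f/|\grad f|^2$ is bounded by \eqref{eq:proper}. Its flow gives a diffeomorphism $f^{-1}(0)\times\R\to\R^n$ under which $f$ becomes the coordinate $t\in\R$. The product of a complete metric on $f^{-1}(0)$ with $dt^2$ satisfies (b).

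If $d$ is even, then $f$ is proper and its critical point $p$ is a nondegenerate global minimizer. Put $r=(f-f(p))^{1/2}$ and take Morse coordinates $y$ near $p$ in which $r=|y|$. By a partition of unity, there is a vector field $Y$ on $\R^n\setminus\{p\}$ with $Y(r)=1$ that is radial near $p$. Since $r$ is proper, the flow of $Y$ extends the Morse coordinates to a diffeomorphism $y:\R^n\to\R^n$ with $f=f(p)+|y|^2$. (This global Morse lemma is known, cf.~\cite[Theorem~1.1]{BCR}.) The metric $\sum_i dy_i^2$ satisfies (b).
\end{proof}

\begin{example}
The condition on $\ft$ cannot be omitted. The well-known polynomial $(x^2-1)^2+(x^2y-x-1)^2$ has exactly two critical points, $(1,2)$ and $(-1,0)$, and both are nondegenerate global minimizers. It satisfies (a) by \cite[Proposition~3.4]{WY}. It does not satisfy (b), since it would vanish along a geodesic joining the two points.
\end{example}

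%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex polynomials of large degree}
In this section constants depend only on $n$, unless indicated otherwise. We divide the coefficients into about $(\log d)^n$ dyadic blocks and show that each block can be given a prescribed shape with probability bounded away from zero.

\subsection{One block of coefficients}
Let $B\subseteq\N^k$ be finite and nonempty, where $k\le n+1$. For $g=\sum_{\alpha\in B}b_\alpha x^\alpha$, let $\|g\|_B$ be the least number such that $|g(x)|\le\|g\|_B\max_{\alpha\in B}|x^\alpha|$ on $\R^k$.

\begin{lemma}\label{lem:maximal}
If the $b_\alpha$ are independent and centered with $|b_\alpha|\le b$, then $\E\|g\|_B\le Cb\sqrt{|B|}$.
\end{lemma}
\begin{proof}
By continuity it suffices to consider $x$ with nonzero coordinates. Let $\epsilon$ be its vector of signs. Then
\[
g(x)=\int_0^{\max_B|x^\alpha|}\sum_{\alpha\in B,\ |x^\alpha|>t}\epsilon^\alpha b_\alpha\,dt .
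\]
The condition $|x^\alpha|>t$ is a linear inequality in $\alpha$. Now apply (F1) to each of the $2^k$ sign vectors.
\end{proof}

For $\gamma\in\N^k$ we put
\[
W_\gamma(B,x)\coloneqq\max_{\alpha\in B}\alpha^\gamma\cdot\max_{\alpha\in B,\ \alpha\ge\gamma}|x^{\alpha-\gamma}|,
\]
where $0^0=1$ and an empty maximum is zero.

\begin{lemma}[Prescribing a block]\label{lem:tilt}
There is $K=K(n)\ge1$ with the following property. Given numbers $|s_\alpha|\le1/3$, with probability at least $\frac14\exp(-3\sum_{\alpha\in B}s_\alpha^2)$ we have
\[
\Big|\partial^\gamma\sum_{\alpha\in B}(a_\alpha-s_\alpha)x^\alpha\Big|\le K\sqrt{|B|}\,W_\gamma(B,x)\quad\text{for all }x\in\R^k,\ |\gamma|\le2.
\]
\end{lemma}
\begin{proof}
Call this event $\mathcal E$, and let $\mathbb Q$ have density $\prod_{\alpha\in B}(1+3s_\alpha a_\alpha)$ with respect to $\PP$. Under $\mathbb Q$, the variables $a_\alpha-s_\alpha$ are independent, centered and bounded by $2$. Apply Lemma~\ref{lem:maximal} and Markov's inequality to each derivative. This gives $\mathbb Q(\mathcal E)\ge1/2$ for a suitable $K(n)$. By the Cauchy--Schwarz inequality, $\mathbb Q(\mathcal E)^2\le\PP(\mathcal E)\prod_\alpha(1+3s_\alpha^2)$.
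\end{proof}

\subsection{The upper bound}
\begin{proposition}[Abundance of local maximizers]\label{prop:maxima}
For large $d$, with probability at least $1-e^{-c(\log d)^n}$, a random polynomial has at least $c(\log d)^n$ local maximizers in $(0,1)^n$.
\end{proposition}
\begin{proof}
For $j\in\N^n$, let $D_j\coloneqq\{\alpha\in\N^n:2^{j_i}\le\alpha_i+1<2^{j_i+1}\text{ for all }i\}$, so that $|D_j|=2^{|j|}$. Let $f_j$ be the part of $f$ with exponents in $D_j$, and put $Z_j\coloneqq2^{-|j|/2}\|f_j\|_{D_j}$. The $Z_j$ are independent. By Lemma~\ref{lem:maximal} and (F2),
\begin{equation}\label{eq:mgf}
\E Z_j\le C_1,\qquad \E e^{\lambda Z_j}\le e^{C_1\lambda}\quad(0\le\lambda\le1).
\end{equation}
For $k\in\N^n$ and $t\in T\coloneqq[1,3]^n$, define $x_k(t)\coloneqq(\exp(-2^{-k_i}t_i))_{i=1}^n$. Then
\begin{equation}\label{eq:kappa}
2^{-|k|/2}|f_j(x_k(t))|\le\kappa(j-k)Z_j,\qquad\kappa(v)\coloneqq\prod_{i=1}^n2^{v_i/2}\exp(1-2^{v_i}).
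\end{equation}
The function $\kappa$ is summable on $\mathbb Z^n$. Put $C_2\coloneqq C_1\sum_v\kappa(v)$ and $M\coloneqq2K+4C_2+5$.

We first construct a barrier. Since $e^{-s},e^{-2s},e^{-3s}$ are linearly independent, there is a continuous $h$ on $[1,2]$ such that $\int_1^2h(s)e^{-ts}ds$ equals $0,1,0$ at $t=1,2,3$. The function $\Psi(t)\coloneqq\prod_i\int_1^2h(s)e^{-t_is}ds$ vanishes on $\partial T$ and equals $1$ at the center of $T$. For $\alpha\in D_k$, set
\[
s_\alpha\coloneqq M2^{-|k|/2}\prod_ih\big((\alpha_i+1)2^{-k_i}\big).
\]
Then $\sum s_\alpha^2\le C$. By convergence of Riemann sums, $2^{-|k|/2}\sum s_\alpha x_k(t)^\alpha\to M\Psi(t)$ uniformly on $T$ as $\min_ik_i\to\infty$. Choose $k_0$ such that the error is at most $1$ and $|s_\alpha|\le1/3$ whenever $\min_ik_i\ge k_0$. If
\begin{equation}\label{eq:range}
k_0\le k_i\le\log_2(d/2n)\quad\text{for all }i,
\end{equation}
then all exponents in $D_k$ have degree at most $d$. By Lemma~\ref{lem:tilt}, there is $p=p(n)>0$ such that
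\begin{equation}\label{eq:barrier}
\sup_{t\in T}\big|2^{-|k|/2}f_k(x_k(t))-M\Psi(t)\big|\le K+1
\end{equation}
with probability at least $2p$.

Next choose an integer $R\ge1$ such that $\varepsilon\coloneqq\sum_{\|v\|_\infty>R}\kappa(v)\le\min\{1,p/(8C_1)\}$. Let $\mathcal I$ be the set of $k\in((2R+1)\N)^n$ satisfying \eqref{eq:range}. For large $d$ we have $|\mathcal I|\ge c(\log d)^n$. Call $k\in\mathcal I$ \emph{good} if \eqref{eq:barrier} holds and
\[
\sum_{0<\|j-k\|_\infty\le R}\kappa(j-k)Z_j\le2C_2 .
\]
By independence and Markov's inequality, each $k$ is good with probability at least $p$. Different $k\in\mathcal I$ involve disjoint sets of coefficients. By the Chernoff bound, at least $p|\mathcal I|/2$ indices are good, except with probability $e^{-p|\mathcal I|/8}$.

It remains to control the distant blocks. Put $E_k\coloneqq\sum_{\|j-k\|_\infty>R}\kappa(j-k)Z_j$. Then $\sum_{k\in\mathcal I}E_k=\sum_j\lambda_jZ_j$, where $0\le\lambda_j\le\varepsilon$ and $\sum_j\lambda_j\le\varepsilon|\mathcal I|$. By \eqref{eq:mgf},
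\[
\PP\Big(\sum_{k\in\mathcal I}E_k\ge p|\mathcal I|/4\Big)\le e^{(C_1\varepsilon-p/4)|\mathcal I|}\le e^{-p|\mathcal I|/8}.
\]
Thus, except with probability $2e^{-p|\mathcal I|/8}$, at least $p|\mathcal I|/4$ good indices have $E_k\le1$. For each of them, \eqref{eq:kappa} and \eqref{eq:barrier} give
\[
\sup_{t\in T}\big|2^{-|k|/2}f(x_k(t))-M\Psi(t)\big|\le K+2C_2+2<M/2 .
\]
So the maximum of $f$ on the box $x_k(T)$ is attained in its interior. These boxes are pairwise disjoint.
\end{proof}

\subsection{The lower bound}
Let $d\ge4$ and $m\coloneqq\lfloor d/2\rfloor$. We work with the homogenization $F(x_0,\dots,x_n)=\sum_{|\alpha|=d}a_\alpha x^\alpha$ of $f$, so indices now run from $0$ to $n$. For $j\in\N^{n+1}$, put
\[
B_j\coloneqq\{\alpha:|\alpha|=d,\ 2^{j_i}\le\alpha_i+1<2^{j_i+1}\text{ for all }i\},\qquad V_j\coloneqq2^{|j|-\max_ij_i}.
\]
We only consider nonempty blocks. They satisfy
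\begin{equation}\label{eq:blocks}
|B_j|\le V_j,\qquad\frac{d+1}{2(n+1)}\le2^{\max_ij_i}\le d+1,
\end{equation}
where the first inequality holds because $\alpha$ is determined by any $n$ of its coordinates. In particular, there are at most $C(\log d)^n$ blocks.

Let $\|x\|_\infty=1$ and fix $l$ with $|x_l|=1$. Let $\tau_i$ be the number $1/\log(1/|x_i|)\in[0,\infty]$ truncated to $[1,d]$, so that $\tau_l=d$. Put $\sigma\coloneqq\prod_{i\ne l}\tau_i$. We have $|x_i|\le e^{-1/\tau_i}$ unless $\tau_i=d$, and $|x_i|\ge e^{-1/\tau_i}$ unless $\tau_i=1$. Hence
\begin{equation}\label{eq:tau}
|x_i|^k\le e^{1-k/\tau_i}\ \ (0\le k\le d),\qquad1-x_i^2\le2/\tau_i,\qquad1+\tau_ix_i^2\ge e^{-2}\tau_i.
\end{equation}

Let $M\ge1$ be a new parameter. \emph{The constants $c,C$ below do not depend on $M$.} Put $\varphi(V)\coloneqq\min\{V/3,M\sqrt V\}$. Let $\Delta$ be the simplex $\{\xi\in[0,1]^{n+1}:\sum_i\xi_i=1\}$, with Lebesgue measure in any $n$ of the coordinates. We define a form of degree $d$ by
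\[
S(x)=\sum_\alpha s_\alpha x^\alpha\coloneqq x_1^{d-2m}\,\frac{(m+n)!}{m!}\int_\Delta\mu(\xi)\,q_\xi(x)^m\,d\xi,
\]
where $q_\xi(x)\coloneqq\sum_i\xi_ix_i^2$ and $\mu(\xi)\coloneqq\min\{1/3,\,M(d^n\prod_i\xi_i)^{-1/2}\}$.

\begin{lemma}[A model form]\label{lem:model}
For $\alpha\in B_j$ we have $0\le s_\alpha\le\min\{1/3,CMV_j^{-1/2}\}$. Moreover, for $\|x\|_\infty=1$:
\begin{enumerate}[(a)]
\item If $d$ is odd, then $\partial_1S(x)\ge c\,\varphi(\sigma)\tau_1$.
\item If $d$ is even, then $\Hess S(x)\succeq c\,\varphi(\sigma)\diag(\tau_0^2,\dots,\tau_n^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonzero coefficients are $s_\alpha=\frac{(m+n)!}{\beta!}\int_\Delta\mu(\xi)\xi^\beta d\xi$, where $\alpha=2\beta+(d-2m)e_1$ and $|\beta|=m$. Recall that $\int_\Delta\prod_i\xi_i^{b_i-1}d\xi=\prod_i\Gamma(b_i)/\Gamma(\sum_ib_i)$. The two upper bounds on $\mu$ give $s_\alpha\le1/3$ and
\[
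s_\alpha\le\frac{M}{d^{n/2}}\cdot\frac{\Gamma(m+n+1)}{\Gamma(m+\frac{n+1}2)}\prod_i\frac{\Gamma(\beta_i+\frac12)}{\beta_i!}\le CM\Big(\frac d{\prod_i(1+\alpha_i)}\Big)^{1/2}\le CMV_j^{-1/2}.
\]

Let $Q\subseteq\Delta$ be the box on which $\tau_i/(4nd)\le\xi_i\le\tau_i/(2nd)$ for all $i\ne l$. Its measure is $\sigma/(4nd)^n$. On $Q$ we have $\xi_l\ge1/2$, so that $m\xi_i\ge c\tau_i$ for every $i$. We also have $\mu\ge\varphi(\sigma)/\sigma$ there. Hence every $g\ge0$ on $\Delta$ satisfies
\begin{equation}\label{eq:average}
\frac{(m+n)!}{m!}\int_\Delta\mu g\,d\xi\ge\frac{c\,\varphi(\sigma)}{\Vol Q}\int_Qg\,d\xi.
\end{equation}
By \eqref{eq:tau}, $q_\xi(x)=1-\sum_{i\ne l}\xi_i(1-x_i^2)\ge1-1/d$ on $Q$. Thus $q_\xi(x)^k\ge1/2$ on $Q$ for $0\le k\le m$.

For (a), take $g=\partial_1(x_1q_\xi^m)=q_\xi^m+2m\xi_1x_1^2q_\xi^{m-1}$. On $Q$ it is at least $c(1+\tau_1x_1^2)\ge c\tau_1$.

For (b), fix $v\in\R^{n+1}$, put $z_i=x_iv_i$, and take
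\[
g=v^\tp\Hess(q_\xi^m)v=4m(m-1)q_\xi^{m-2}\Big(\sum_i\xi_iz_i\Big)^2+2mq_\xi^{m-1}\sum_i\xi_iv_i^2 .
\]
On $Q$ we may write $d\sum_i\xi_iz_i=dz_l+\sum_{i\ne l}\theta_i\tau_i(z_i-z_l)$, where $\theta$ ranges over the fixed cube $[\frac1{4n},\frac1{2n}]^n$. The functions $1$ and $\theta_i$, $i\neq l$, are linearly independent on this cube. So the mean square of this expression is at least
\[
c\Big(d^2z_l^2+\sum_{i\ne l}\tau_i^2(z_i-z_l)^2\Big)\ge c\sum_i\tau_i^2z_i^2 .
\]
By \eqref{eq:tau}, the mean of $g$ on $Q$ is then at least $c\sum_i\tau_i(1+\tau_ix_i^2)v_i^2\ge c\sum_i\tau_i^2v_i^2$. Now apply \eqref{eq:average}.
\end{proof}

\begin{lemma}\label{lem:close}
There is $C'=C'(n,M)$ such that, with probability at least $e^{-C'(\log d)^n}$,
\[
|\partial^\gamma(F-S)(x)|\le\frac CM\,\varphi(\sigma)\,\tau^\gamma\quad\text{whenever }\|x\|_\infty=1,\ |\gamma|\le2 .
\]
\end{lemma}
\begin{proof}
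For each block, consider the event
\begin{equation}\label{eq:event}
\Big|\partial^\gamma\sum_{\alpha\in B_j}(a_\alpha-s_\alpha)x^\alpha\Big|\le\frac KM\varphi(V_j)W_\gamma(B_j,x)\quad\text{for all }x,\ |\gamma|\le2 .
\end{equation}
If $V_j\ge9M^2$, then $\varphi(V_j)=M\sqrt{V_j}$, and the event has probability at least $\frac14e^{-CM^2}$ by Lemmas~\ref{lem:tilt} and \ref{lem:model}. Otherwise $\varphi(V_j)=V_j/3$, and the event occurs when $|a_\alpha-s_\alpha|\le1/(3M)$ throughout $B_j$. This has probability at least $(3M)^{-9M^2}$. By independence, all the events \eqref{eq:event} occur with probability at least $e^{-C'(\log d)^n}$.

We now sum \eqref{eq:event} over $j$. Fix $x$ and write $u_i\coloneqq2^{j_i}/\tau_i$, so that $u_l\le2$. For $\alpha\in B_j$ we have $\alpha_i\le2u_i\tau_i$ and $\alpha_i-\gamma_i\ge2^{j_i}-3$. So \eqref{eq:tau} gives
\[
W_\gamma(B_j,x)\le C\tau^\gamma\prod_{i\ne l}(1+u_i)^2e^{-u_i}.
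\]
By \eqref{eq:blocks}, $V_j\le C\sigma\prod_{i=0}^nu_i$. Since $\varphi$ is increasing and $\varphi(uV)\le(u+\sqrt u)\varphi(V)$, we obtain
\[
\varphi(V_j)W_\gamma(B_j,x)\le C\varphi(\sigma)\tau^\gamma\sqrt{u_l}\prod_{i\ne l}(u_i+\sqrt{u_i})(1+u_i)^2e^{-u_i}.
\]
As $j_i$ varies, $u_i$ runs through part of a geometric progression of ratio $2$, and $u_l\le 2$. Hence each of the $n+1$ factors involving $u$ has a sum bounded by an absolute constant.
\end{proof}

\begin{theorem}[Density I]\label{thm:degree}
For every $n\ge1$ there are $c,C,d_0>0$ such that
\[
e^{-C(\log d)^n}\le\rho_{n,d}\le e^{-c(\log d)^n}\qquad(d\ge d_0).
\]
For even $d$, the same bounds hold for $\rho^{\mathsf e}_{n,d}$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:min} and Proposition~\ref{prop:maxima}. For the lower bound, fix $M=M(n)$ large, assume the event of Lemma~\ref{lem:close}, and let $\|x\|_\infty=1$. By Lemma~\ref{lem:model}, we have $\partial_1F(x)\ge(c-C/M)\varphi(\sigma)\tau_1>0$ if $d$ is odd. If $d$ is even and $v\ne0$, then
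\[
v^\tp\Hess F(x)v\ge\varphi(\sigma)\Big(c\sum_i\tau_i^2v_i^2-\frac CM\Big(\sum_i\tau_i|v_i|\Big)^2\Big)>0.
\]
By homogeneity, positivity holds for all $x\ne0$. Thus $f=F(1,\cdot)$ is convex if $d$ is even. If $d$ is odd, then $f$ has no critical point, and almost surely $f\in A_{n,d}$ by Theorem~\ref{thm:generic}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex polynomials in many variables}
We now show that a random polynomial in many variables usually has a real critical point. Until Theorem~\ref{thm:uniform}, we assume that $d\ge3$ and that $n$ exceeds an absolute constant. \emph{All constants and error terms in this section are independent of $d$}, and $c,C$ are absolute. Put $\varepsilon\coloneqq e^{-n^3}$.

\subsection{Approximate critical points}
\begin{lemma}\label{lem:exact}
Except with probability $e^{-n}$, the following holds: if $|\grad f(x)|\le\varepsilon$ for some $x\in[-\frac14,\frac14]^n$, then $f$ has a critical point.
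\end{lemma}
\begin{proof}
Let $Q=[-\frac12,\frac12]^n$. Comparing $f$ with $\prod_i(1-x_i)^{-1}$, we see that its second and third derivatives have norm at most $L\coloneqq3^n$ on $Q$. Put $\eta\coloneqq\exp(-n^{5/2})$. Let $\mathcal B$ be the event that $|\grad f(x)|\le\eta$ and $|\Hess f(x)v|\le\eta$ for some $x\in Q$ and some unit vector $v$.

Take nets of mesh $\eta/L$ in $Q$ and in the unit sphere, with at most $e^{Cn^2}\eta^{-(2n-1)}$ pairs in total. On $\mathcal B$, one of these pairs satisfies $|\grad f(x)|\le2\eta$ and $|\Hess f(x)v|\le3\eta$. Fix a pair, and choose $l$ with $|v_l|\ge n^{-1/2}$. As a function of the coefficients of $x_1x_l,\dots,x_nx_l$, the vector $\Hess f(x)v$ is affine with determinant $2v_l^n$. So the second inequality has probability at most $(3\sqrt n\,\eta)^n$. Given all nonlinear coefficients, the first has probability at most $(2\eta)^n$. Hence $\PP(\mathcal B)\le e^{Cn^2}\eta\le e^{-n}$.

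Outside $\mathcal B$, a point $x$ as in the statement satisfies $\|(\Hess f(x))^{-1}\|\le1/\eta$. Since $2L\varepsilon/\eta^2\le1/2$, the map $y\mapsto y-(\Hess f(x))^{-1}\grad f(y)$ is a contraction of the closed ball of radius $2\varepsilon/\eta$ about $x$. Its fixed point is a critical point.
\end{proof}

To count approximate critical points, we need the density of a high dimensional projection of the cube up to a factor $1+o(1)$. The upper bound below follows Ball's Fourier argument \cite{Ball}.

\begin{lemma}[Local limit estimate]\label{lem:llt}
Let $b_\alpha$ be finitely many vectors spanning $\R^k$. Put
\[
G\coloneqq\sum_\alpha b_\alpha b_\alpha^\tp,\qquad c_\alpha\coloneqq b_\alpha^\tp G^{-1}b_\alpha,\qquad\delta\coloneqq\sum_\alpha c_\alpha^2 .
\]
Write the density of $\sum_\alpha a_\alpha b_\alpha$ as $(\frac3{2\pi})^{k/2}(\det G)^{-1/2}\,p(z)$. Then:
\begin{enumerate}[(a)]
\item $p\le(\pi/3)^{k/2}$.
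\item If $\delta\le1/4$, then $1-C\delta-6z^\tp G^{-1}z\le p(z)\le1+C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $G=I$ and that no $b_\alpha$ is zero. Then $c_\alpha=|b_\alpha|^2$ and $\sum c_\alpha=k$. By (F3), the density is at most $2^{-k/2}$, which is (a).

Let $\sinc t=(\sin t)/t$ and $\chi(\theta)=\prod_\alpha\sinc(\theta\cdot b_\alpha)$. We have $|\sinc t|\le e^{-t^2/6}$ for $|t|\le\pi$ and $|\sinc t|\le1/|t|$ elsewhere. As $c_\alpha\le1/2$, it follows that
\[
\int_\R|\sinc(\sqrt{c_\alpha}\,t)|^{1/c_\alpha}dt\le\sqrt{6\pi}\,(1+Cc_\alpha).
\]
So (F4) gives $\int|\chi|\le(6\pi)^{k/2}(1+C\delta)$. By Fourier inversion, $p(z)=(6\pi)^{-k/2}\int g$, where $g(\theta)=\chi(\theta)\cos(\theta\cdot z)$. This proves the upper bound in (b).

The positive part of $g$ satisfies
\[
g_+(\theta)\ge e^{-|\theta|^2/6}\Big(1-\sum_\alpha(\theta\cdot b_\alpha)^4-(\theta\cdot z)^2\Big).
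\]
Indeed, if the right side is positive, then all the inner products lie in $[-1,1]$, where $\sinc t\ge e^{-t^2/6-t^4}$ and $\cos t\ge1-t^2$. Integrating, we get $\int g_+\ge(6\pi)^{k/2}(1-27\delta-3|z|^2)$. The lower bound follows from $\int g\ge2\int g_+-\int|\chi|$.
\end{proof}

\subsection{Correlations of the gradient}
Let $\zeta(q)\coloneqq\sum_{j=0}^{d-1}q^j/j!$ and $\lambda\coloneqq10(\log n)/n$. We look for critical points near the set
\[
X\coloneqq\{x\in\R^n:\ n\le\zeta(|x|^2)\le2n,\ \ \|x\|_\infty^2\le\lambda|x|^2\}.
\]
Since $q^2/2\le\zeta(q)\le e^q$ for $q\ge 0$, every $x\in X$ satisfies
\begin{equation}\label{eq:X}
1\le|x|^2\le2\sqrt n,\qquad\|x\|_\infty^2\le\lambda|x|^2\le20(\log n)/\sqrt n .
\end{equation}
Write $b_\alpha(x)\coloneqq\grad x^\alpha$, so that $\grad f(x)=\sum_\alpha a_\alpha b_\alpha(x)$. Define
\[
G(x,y)\coloneqq\sum_{|\alpha|\le d}b_\alpha(x)b_\alpha(y)^\tp,\qquad
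G^0(x,y)\coloneqq\sum_{|\alpha|\le d}\frac{b_\alpha(x)b_\alpha(y)^\tp}{\alpha!}=\zeta(x\cdot y)I+\zeta'(x\cdot y)\,yx^\tp .
\]
The last identity is obtained by differentiating $\sum_{|\alpha|\le d}x^\alpha y^\alpha/\alpha!=\sum_{k\le d}(x\cdot y)^k/k!$. We abbreviate
\[
G_x\coloneqq G(x,x),\qquad G_{x,y}\coloneqq\begin{bmatrix}G_x&G(x,y)\\G(y,x)&G_y\end{bmatrix},\qquad
\mathcal R(x,y)\coloneqq\Big(\frac{\det G_x\det G_y}{\det G_{x,y}}\Big)^{1/2},
\]
and define $G^0_x$ and $G^0_{x,y}$ in the same way. Note that $G_{x,y}\succeq G^0_{x,y}$, and that $G_x\succeq G_x^0\succeq\zeta(|x|^2)I\succeq nI$ on $X$. Let $\delta_x$ and $\delta_{x,y}$ be the number $\delta$ of Lemma~\ref{lem:llt} for the vectors $b_\alpha(x)\in\R^n$ and $(b_\alpha(x),b_\alpha(y))\in\R^{2n}$, respectively.

\begin{lemma}\label{lem:one}
For $x\in X$ we have $\delta_x\le n^{-1/2}$ and $G_x-G^0_x\preceq n^{1/4}I$.
\end{lemma}
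\begin{proof}
Put $q=|x|^2$. If $|\alpha|=k\ge1$, then $c_\alpha\le|b_\alpha(x)|^2/n\le k^2(\lambda q)^{k-1}/n$. There are $n$ terms with $k=1$ and at most $n^2$ with $k=2$. For $k\ge3$ we use $\sum c_\alpha=n$. This gives $\delta_x\le1/n+25(\lambda q)^2\le n^{-1/2}$.

Only the exponents with $\alpha!>1$ contribute to $G_x-G_x^0$, and $b_\alpha(x)$ has at most $|\alpha|$ nonzero entries. By the Cauchy--Schwarz inequality,
\[
G_x-G_x^0\preceq\diag(D_1,\dots,D_n),\qquad D_i\coloneqq\sum_{|\alpha|\le d,\ \alpha!>1}|\alpha|\,(\partial_ix^\alpha)^2 .
\]
Let $z_i=x_i^2$ and $h_j=\sum_{|\beta|=j}z^\beta$, with $h_j=0$ for $j<0$. We have
\[
jh_j=\sum_{|\beta|=j-1}z^\beta\sum_i(\beta_i+1)z_i\le q(1+(j-1)\lambda)h_{j-1}.
\]
Hence $h_j\le H_j\coloneqq\frac{q^j}{j!}\prod_{t=0}^{j-1}(1+t\lambda)$. Note that $qH_{j-1}\le jH_j$. If $(\beta+e_i)!>1$, then $\beta_i\ge1$ or some entry of $\beta$ is at least $2$. Therefore
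\[
D_i\le\sum_{j=0}^{d-1}(j+1)^3\big(\lambda q\,h_{j-1}+\lambda q^2h_{j-2}\big)\le\lambda\sum_{j=0}^{d-1}(j+1)^5H_j .
\]
Let $J=\lceil\log^2n\rceil$. For $j\le\min\{J,d-1\}$ we have $H_j\le2q^j/j!$, so these $H_j$ sum to at most $4n$. If $d-1>J$, then $q^J/J!\le2n$, which gives $q\le(1+o(1))J/e$. In that case $H_j/H_{j-1}\le q/J+\lambda q\le1/2$ for all $j>J$. Thus $D_i\le C\lambda nJ^5\le n^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $x,y\in X$ be linearly independent and let $r\coloneqq x\cdot y/(|x||y|)$.
\begin{enumerate}[(a)]
\item If $|r|\le1/3$, then $\delta_{x,y}\le Cn^{-1/2}$ and $\mathcal R(x,y)\le\exp(3nr^4+Cr^2+Cn^{-1/2})$.
\item In all cases, $\mathcal R(x,y)\le e^{C\sqrt n}\,(1-r^4)^{-(n-2)/2}\,|x-y|^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=|x||y|$ and $p_j=s^j/(j!\,\zeta(s))$ for $0\le j<d$. Then $\sum p_j=1$, $p_0\le1/n$ and $p_1\le2/\sqrt n$. By the Cauchy--Schwarz inequality, $\zeta(|x|^2)\zeta(|y|^2)\ge\zeta(s)^2$.

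(a) Let $\Theta=G_x^{-1/2}G(x,y)G_y^{-1/2}$. Its operator and Frobenius norms are at most those of
\[
\frac{G(x,y)}{\zeta(s)}=\sum_jp_j\Big(r^jI+jr^{j-1}\frac{yx^\tp}s\Big)+\frac{G(x,y)-G^0(x,y)}{\zeta(s)} .
\]
Since $G_{x,y}-G^0_{x,y}\succeq0$, Lemma~\ref{lem:one} bounds the operator norm of the last term by $n^{-3/4}$. For $j\ge2$ we have $|r|^j\le r^2$ and $j|r|^{j-1}\le2|r|$. Hence
\[
\|\Theta\|\le\tfrac79+o(1)\le\tfrac45,\qquad\|\Theta\|_F\le\sqrt n\,r^2+4|r|+2n^{-1/4}.
\]
The first bound gives $G_{x,y}\succeq\frac15\diag(G_x,G_y)$, and so $\delta_{x,y}\le50(\delta_x+\delta_y)$. It also gives
\[
\mathcal R(x,y)=\det(I-\Theta^\tp\Theta)^{-1/2}\le\exp\big(\tfrac{25}{18}\|\Theta\|_F^2\big).
\]
Now (a) follows from the second bound.

(b) Let $\Pi$ be the plane spanned by $x$ and $y$. The matrix $G^0_{x,y}$ preserves $\Pi\oplus\Pi$ and $\Pi^\perp\oplus\Pi^\perp$. On the latter space its determinant is $(\zeta(|x|^2)\zeta(|y|^2)-\zeta(rs)^2)^{n-2}$. Since $|\zeta(rs)|/\zeta(s)\le1-(1-p_0-p_1)(1-r^2)$, we have
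\[
\zeta(|x|^2)\zeta(|y|^2)-\zeta(rs)^2\ge\zeta(|x|^2)\zeta(|y|^2)\,(1-3n^{-1/2})(1-r^4).
\]

On $\Pi\oplus\Pi$ we keep only the terms with $|\alpha|\le2$, which can only decrease the determinant. These terms form the covariance matrix of $(u+Hx,u+Hy)$. Here $u$ is a standard Gaussian vector, and $H$ is an independent Gaussian symmetric matrix such that $Hw$ has covariance $|w|^2I+ww^\tp$. After projection to $\Pi$, the difference $H(y-x)$ has covariance at least $|x-y|^2I$, and the conditional covariance of $u+Hx$ given this difference is at least $I$. So the determinant on $\Pi\oplus\Pi$ is at least $|x-y|^4$.

Finally, Lemma~\ref{lem:one}, \eqref{eq:X} and $\zeta'\le\zeta$ give
\begin{equation}\label{eq:det}
\det G_x\le(1+n^{-3/4})^n(1+|x|^2)\,\zeta(|x|^2)^n\le e^{\sqrt n}\zeta(|x|^2)^{n-2}.
\end{equation}
Together with $\det G_{x,y}\ge\det G^0_{x,y}$, these estimates prove (b).
\end{proof}

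\subsection{The second moment}
\begin{proposition}[Existence of critical points]\label{prop:critical}
A random polynomial with $d\ge3$ has a real critical point with probability at least $1-Cn^{-1/2}$.
\end{proposition}
\begin{proof}
The radii $t>0$ with $n\le\zeta(t^2)\le2n$ form an interval. Since $\zeta'\le\zeta$, the corresponding values of $t^2$ fill an interval of length at least $\log2$. So the interval of radii has length at least $n^{-1/2}$. Let $\nu$ be the law of $t\omega$, where $t$ is uniform on this interval and $\omega$ is an independent uniform unit vector. The standard bound for spherical caps gives $\nu(X)\ge1-2ne^{-\lambda n/2}=1-2n^{-4}$.

Let $v_\varepsilon$ be the volume of a ball of radius $\varepsilon$ in $\R^n$, and define
\[
Y_x\coloneqq\Big(\frac{2\pi}3\Big)^{n/2}\frac{\sqrt{\det G_x}}{v_\varepsilon}\,\mathbf 1\{|\grad f(x)|\le\varepsilon\},\qquad Z\coloneqq\int_XY_x\,d\nu(x).
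\]
Lemmas~\ref{lem:llt}(b) and \ref{lem:one} give $\E Z\ge1-Cn^{-1/2}$. To estimate $\E Z^2=\iint\E(Y_xY_y)\,d\nu\,d\nu$, we divide the pairs into three classes. Under $\nu\otimes\nu$, the angle $\theta\in[0,\pi]$ between $x$ and $y$ is independent of the radii and has density at most $\sqrt n\sin^{n-2}\theta$. As before, $r=\cos\theta$.

First suppose that $|r|\le1/3$. By Lemmas~\ref{lem:llt}(b) and \ref{lem:two}(a),
\[
\E(Y_xY_y)\le(1+Cn^{-1/2})\,e^{w},\qquad w\coloneqq3nr^4+Cr^2\le(n/3+C)r^2 .
\]
The density of $r$ is at most $\sqrt n\,e^{-(n-3)r^2/2}$, and $e^w\le1+we^w$. So these pairs contribute at most
\[
(1+Cn^{-1/2})\Big(1+C\sqrt n\int_\R(nr^4+r^2)e^{-nr^2/7}dr\Big)\le1+Cn^{-1/2}.
\]

Next consider the pairs with $|r|>1/3$ and $\big||x|-|y|\big|\le e^{-n^5}$. They have measure at most $2\sqrt n\,e^{-n^5}$, while $Y_x\le e^{Cn^4}$ by \eqref{eq:det}. Their contribution is at most $e^{-n}$.

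For the remaining pairs, Lemma~\ref{lem:llt}(a) gives $\E(Y_xY_y)\le(\pi/3)^n\mathcal R(x,y)$. We apply Lemma~\ref{lem:two}(b) and note that
\[
\sin^{n-2}\theta\,(1-r^4)^{-(n-2)/2}=(1+r^2)^{-(n-2)/2}\le(9/10)^{(n-2)/2}.
\]
Moreover, $|x-y|^2\ge t^2+c\theta^2$, where $t=\big||x|-|y|\big|\le n$ has density at most $2\sqrt n$. So these pairs contribute at most
\[
e^{C\sqrt n}\Big(\frac{\pi^2}{10}\Big)^{n/2}\int_{e^{-n^5}}^{n}\int_0^\pi\frac{d\theta\,dt}{t^2+c\theta^2}\le Cn^5e^{C\sqrt n}\Big(\frac{\pi^2}{10}\Big)^{n/2}.
\]
This is exponentially small because $\pi^2<10$.

Thus $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge1-Cn^{-1/2}$. If $Z>0$, then $|\grad f|\le\varepsilon$ somewhere in $X\subseteq[-\frac14,\frac14]^n$, and Lemma~\ref{lem:exact} applies.
\end{proof}

\begin{theorem}[Density II]\label{thm:uniform}
There is an absolute constant $C$ such that $\rho_{n,d}\le Cn^{-1/2}$ for all $n\ge1$ and $d\ge2$. Moreover, $\rho_{n,d}\to0$ as $n+d\to\infty$ with $d\ge2$.
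\end{theorem}
\begin{proof}
For the inequality we may assume that $n$ is large. We use Theorem~\ref{thm:generic}. If $d$ is even, then almost every $f\in A_{n,d}$ has positive coefficients at $x_1^d,\dots,x_n^d$, so $\rho_{n,d}\le2^{-n}$. If $d$ is odd, then almost every $f\in A_{n,d}$ has no critical point, and Proposition~\ref{prop:critical} applies.

Given $\eta>0$, it follows that $\rho_{n,d}\ge\eta$ is possible for only finitely many $n$. For each of them, Theorem~\ref{thm:degree} leaves only finitely many $d$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{g-convex polynomials of a fixed even degree}
In this section $d=2m$ is fixed, constants depend only on $d$, and $N\coloneqq\binom{n+d}d$. Blekherman \cite{Ble06,Ble09} showed that the normalized cones of nonnegative and of convex forms both have volume radius of order $n^{-1/2}$ in the $L^2$ metric of the sphere. The next two lemmas give the same order in the cube of coefficients.

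\begin{lemma}\label{lem:evenlower}
We have $\rho^{\mathsf e}_{n,d}\ge(c/\sqrt n)^N$.
\end{lemma}
\begin{proof}
Let $F$ be the homogenization of a random polynomial, and let $T$ be the associated symmetric $d$-linear form. For unit vectors $u_1,\dots,u_d$, we have $T(u_1,\dots,u_d)=\sum_\alpha a_\alpha t_\alpha$, where the $t_\alpha$ are averages of disjoint sets of entries of $u_1\otimes\dots\otimes u_d$. Thus $\sum t_\alpha^2\le1$. Apply Hoeffding's inequality on a net of mesh $1/(2d)$ in each argument. This gives $\|T\|\le C\sqrt n$ with probability at least $1/2$.

The form $S=|x|^d/(2\,m!)$ has coefficients in $[0,1/2]$ and satisfies $\Hess S\succeq cI$ on the unit sphere. Take $\eta=c/\sqrt n$ with $c$ small. If $\|T\|\le C\sqrt n$, then $S+\eta F$ has coefficients in $[-1,1]$, and its Hessian is positive definite away from $0$. These forms fill a proportion at least $\eta^N/2$ of the cube.
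\end{proof}

\begin{lemma}\label{lem:evenupper}
Let $n\ge2$, and let $D$ be the number of monomials of degree $d$ in $x_1,\dots,x_n$ that are not squares. Then $\PP(\ft\ge0)\le(C/\sqrt n)^D$.
\end{lemma}
\begin{proof}
Identify the span of these monomials with $\R^D$, and put
\[
L\coloneqq\{g\in\R^D:g(x)\ge-|x|^d\text{ for all }x\}.
\]
Since $\sum_{|\beta|=m}x^{2\beta}\le|x|^d$, the component of a nonnegative $\ft$ in $\R^D$ lies in $L$. The set $L$ is closed, convex, and invariant under sign changes of the variables. The average of any $g\in\R^D$ over these sign changes is zero. It follows that $g\le2^n|x|^d$ for $g\in L$, so $L$ is a convex body, and that its barycenter is $0$. By (F5),
\[
\PP(\ft\ge0)\le2^{-D}\Vol(L)\le\Vol(L\cap-L).
\]
If $g\in L\cap-L$, then $|g|\le1$ on the unit sphere. By polarization, its symmetric $d$-linear form $T$ has norm at most $C$. Hence $\sum_iT(e_{i_1},\dots,e_{i_{d-1}},e_i)^2\le C$ for all $i_1,\dots,i_{d-1}$. So $L\cap-L$ lies in a ball of radius $Cn^{(d-1)/2}$. As $D\ge cn^d$, this ball has volume at most $(C/\sqrt n)^D$.
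\end{proof}

\begin{theorem}[Density III]\label{thm:even}
For fixed even $d$, both $\log\rho_{n,d}$ and $\log\rho^{\mathsf e}_{n,d}$ equal $-\frac{n^d\log n}{2\,d!}+O(n^d)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:generic}, $\rho^{\mathsf e}_{n,d}\le\rho_{n,d}\le\PP(\ft\ge0)$. Both $N$ and $D$ equal $n^d/d!+O(n^{d-1})$, so the claim follows from Lemmas~\ref{lem:evenlower} and \ref{lem:evenupper}.
\end{proof}

\begin{remark}
The parity of $d$ matters in Theorem~\ref{thm:even}. Let $d\ge3$ be odd. The forms constructed in Lemma~\ref{lem:evenlower} are positive by Euler's identity. Using them in degree $d-1$ shows that $\partial_1f>0$ on $\R^n$ with probability at least $\exp(-Cn^{d-1}\log n)$. Hence, for $n\ge 2$,
\[
\exp(-Cn^{d-1}\log n)\le\rho_{n,d}\le Cn^{-1/2}.
\]
We do not know the order of $\log\rho_{n,d}$ in this case.
\end{remark}

\end{document}
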